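# Information Cascades in Random Order: How Dense Can the Topology Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study information cascades on graphs whose nodes decide in a uniformly random order. Each node follows the majority of its earlier neighbors and of a private signal of fixed accuracy. Wan, Xia, Li and Moscibroda showed that $G(n,q)$ produces only $\Theta(\log n)$ wrong decisions in expectation at a suitable density $q=\Theta(1/\log n)$, and that much denser random graphs fail badly.

We determine how far this can be improved by choosing the topology. For $1/n\le q\le 1/2$, the least expected number of wrong decisions on a graph of density between $q$ and $2q$ has order
$$\frac1q+\log n+n\,e^{-\Theta(1/q^2)}.$$
For random graphs the last term is at least $ne^{-O(1/q)}$. Logarithmic loss is therefore attainable up to a density of order $1/\sqrt{\log n}$, and at no higher order of density. The lower bound also shows that on every graph of constant density, a constant fraction of the nodes is wrong with constant probability.

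## 1 Introduction

An information cascade starts when the decisions a person observes outweigh her own evidence. She follows them, and those who watch her learn nothing new. If everybody observes everybody, two misleading signals at the start are enough to make the whole population wrong [3, 5].

Wan, Xia, Li and Moscibroda [18] studied this process on graphs, with nodes that apply the Majority Algorithm. On $G(n,q)$ they found that the loss is U-shaped in $q$. Sparse graphs leave many nodes to decide alone, and dense graphs start a cascade too early. At a suitable $q=\Theta(1/\log n)$ the expected number of wrong nodes is $\Theta(\log n)$, which no topology can beat.

Is this U-shape a feature of random graphs, or does too much information sharing hurt on every topology? If the order of decisions is known in advance, density is harmless. One can delete the edges among the first $O(\log n)$ nodes of the complete graph and let everyone else follow them. Random graphs, however, need no knowledge of the order. The fair comparison is with topologies that face a random order, which is the first direction for future work proposed in [18].

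Let $\mathcal E^*(n,q)$ be the least expected number of wrong nodes, under the Majority Algorithm and a uniformly random order, over all $n$-node graphs of edge density in $[q,2q]$.

**Theorem 1.1.** *Fix the signal accuracy $p\in(1/2,1)$. There are $c,C,n_0>0$, depending only on $p$, such that for all $n\ge n_0$ and $1/n\le q\le1/2$,*
$$c\Big(\frac1q+\log n+ne^{-C/q^2}\Big)\le\mathcal E^*(n,q)\le C\Big(\frac1q+\log n+ne^{-c/q^2}\Big).$$

So the U-shape holds for the best topologies as well, but its bottom is much wider than for random graphs. The table gives the expected number of wrong nodes, with $c'>0$ a small constant.

| Density | $G(n,q)$ | Best topology |
|---|---|---|
| $1/n\le q\le1/\log n$ | $\Omega(1/q)$ | $\Theta(1/q)$ |
| $1/\log n\ll q\le c'/\sqrt{\log n}$ | $n^{1-o(1)}$ | $\Theta(\log n)$ |
| $q\gg1/\sqrt{\log n}$ | $n^{1-o(1)}$ | $n^{1-o(1)}$ |
| $q=\Omega(1)$ | $\Theta(n)$ | $\Theta(n)$ |

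We first record the elementary bounds that limit random graphs (Section 4). We then show that every dense graph contains a large set of nodes that can go wrong together (Section 5). Finally, we construct a matching topology, in which two large sparse groups find the truth and correct a long chain of small dense groups (Section 6).

## 2 Related Work

Cascades on complete graphs go back to Banerjee [3] and to Bikhchandani, Hirshleifer and Welch [5]. Wrong cascades can be made unlikely by having some nodes reveal their signals, either at the start [17] or at random times [16].

Random orders have been studied mostly for Bayesian nodes. Bahar et al. [2] and Arieli et al. [1] construct graphs on which almost all such nodes are correct. Guo, Xiong and Gao [9] show that Bayesian nodes who know the realized order can learn on a clique with few pendant nodes attached. Theorem 5.1 rules out every dense example of this kind for the Majority Algorithm.

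The closest results on density concern random graphs. Besides [18], Lu et al. [13] show that $G(n,q)$ with constant $q$ does not learn in random order. In the repeated-update model of Feldman et al. [7], Mohan and Prałat [14] prove that $G(n,q)$ with constant $q$ reaches a wrong consensus with probability $\Omega(q^{1/q})$. Dasaratha and He [6] observe the harm of density in an experiment. We know of no earlier bound on wrong cascades in terms of density alone that holds for all graphs. Nor do we know of an earlier topology with logarithmic loss in random order at density $\omega(1/\log n)$.

Several of our ingredients are borrowed. The sets in Section 5 are a quantitative form of defensive alliances [12] and cohesive sets [15]. We find them by the standard argument that cutwidth is at least quadratic in the average degree (see [11] for bounds of this type). Lemma 6.3(c) is a Poisson version of a comparison in [18]. Repairing errors on a hierarchy of scales is familiar from the work of Gács [8].

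## 3 Preliminaries

Let $G$ be a simple undirected graph with $n$ nodes and $m$ edges. Its *density* is $m/\binom n2$. There is an unknown bit, and each node receives an independent signal that equals this bit with probability $p$. We write $\alpha=1-p$.

The nodes decide once each, in a uniformly random order that is independent of the signals. Under the *Majority Algorithm*, a node outputs the majority of its signal and its earlier neighbors' decisions, and breaks a tie by its signal. Equivalently, it follows its earlier neighbors if one value leads among them by at least two, and otherwise it outputs its signal.

We write $\mathcal E_G$ for the expected number of wrong nodes. Implicit constants depend only on $p$. We use two published inequalities.

- **Harris [10].** Events that are increasing in a family of independent real random variables occur together with probability at least the product of their probabilities.
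- **Barbour and Hall [4].** A sum of independent Bernoulli variables with parameters $p_j$ is within total variation distance $\max_jp_j$ of the Poisson variable with the same mean.

## 4 Random Graphs

The following bound holds for all graphs, and it explains why random graphs cannot be dense.

**Lemma 4.1.** *Let $\nu=\sum_v\min\{1,2/(d_v+1)\}$, where $d_v$ is the degree of $v$. Then $\mathcal E_G\ge\max\{\alpha\nu,\ n\alpha^\nu\}$.*

*Proof.* Let $N$ count the nodes with at most one earlier neighbor, so that $\mathbb EN=\nu$. These nodes output their signals, which gives the first bound. If all their signals are wrong, then by induction every node is wrong. This has probability $\mathbb E\alpha^N\ge\alpha^\nu$. ∎

In $G(n,q)$ we have $\mathbb E[1/(d_v+1)]\le1/(nq)$. By convexity, the expected loss is at least $n\alpha^{2/q}$. The same holds for every regular graph of density $q$. A topology with logarithmic loss and density $\omega(1/\log n)$ must therefore be irregular.

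## 5 General Lower Bound

Lemma 4.1 says little about cascades when the graph also has many nodes of low degree. In this section we remove all assumptions on the degrees.

**Theorem 5.1.** *Let $G$ have $n\ge2$ nodes and density at least $q>0$. With probability at least $\alpha^{6400/q^2}$, at least $q^2n/16$ nodes are wrong.*

A nonempty set $S$ has *margin* $g$ if each of its nodes has at least $g$ more neighbors inside $S$ than outside. We show that dense graphs contain sets of large margin, and that such sets go wrong with considerable probability.

**Lemma 5.2.** *A graph with $n$ nodes and $m\ge1$ edges contains a set of margin $\lceil m^2/n^3\rceil$.*

**Lemma 5.3.** *If $S$ has integer margin $g\ge1$, then all nodes of $S$ are wrong with probability at least $\alpha^{400|S|/g}$.*

*Proof of Theorem 5.1.* Since $m\ge qn^2/4$, Lemma 5.2 gives a set $S$ of margin $g\ge q^2n/16$. Clearly $g\le|S|\le n$. Now apply Lemma 5.3. ∎

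*Proof of the lower bound in Theorem 1.1.* Let $G$ have density in $[q,2q]$. By convexity, $\nu\ge n/(2qn+1)\ge1/(3q)$, so Lemma 4.1 gives $\mathcal E_G=\Omega(1/q)$.

The same lemma gives $\mathcal E_G=\Omega(\log n)$, because either $\nu\ge\frac12\log_{1/\alpha}n$ or $n\alpha^\nu\ge\sqrt n$.

Finally, $q^2/16\ge\alpha^{16/q^2}$, so Theorem 5.1 gives $\mathcal E_G\ge n\alpha^{6416/q^2}$. ∎

### 5.1 Proof of Lemma 5.2

Put $\kappa=m^2/n^3$ and suppose that no set has margin $\kappa$. Starting from all nodes, repeatedly remove a node whose remaining neighbors outnumber its removed neighbors by less than $\kappa$. Number the nodes in order of removal.

Each removal increases the cut between removed and remaining nodes by less than $\kappa$. The $n-1$ successive cuts thus have total size less than $\kappa n^2/2$.

This total equals the sum of the lengths $|i-j|$ of all edges $ij$. There are at most $n$ edges of each length, so the sum is at least $\sum_{s=1}^m s/n\ge\kappa n^2/2$. This is a contradiction. Since differences of degrees are integers, we may round $\kappa$ up. ∎

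### 5.2 Proof of Lemma 5.3

Generate the order by independent $\mathrm{Exp}(1)$ arrival times $t_v$. For $v\in S$, let $I_v$ and $O_v$ count its earlier neighbors inside and outside $S$. Define the event
$$F_v=\{I_v\ge O_v+2\}\ \cup\ \{I_v\ge O_v\text{ and the signal of }v\text{ is wrong}\}.$$
On $F=\bigcap_{v\in S}F_v$, induction along the order shows that all of $S$ is wrong, whatever the other nodes decide.

**Giving $S$ a head start.** Put
$$h(t)=\frac8{1+gt},\qquad H(t)=\int_0^th=\frac8g\ln(1+gt).$$
Let $Q$ be the measure under which the times of $S$ have density $(1+h)e^{-t-H}$ and everything else is unchanged. For one node of $S$, the second moment of the likelihood ratio is
$$\int_0^\infty(1+h)^2e^{-t-2H}dt=1+\int_0^\infty h^2e^{-t-2H}dt\le1+\frac{64}g.$$
By Cauchy–Schwarz,
$$\Pr[F]\ge Q(F)^2e^{-64|S|/g}.\tag{1}$$

**Separating the nodes.** Let $Z_v=-\ln Q(F_v\mid(t_u)_{u\in S})$. Given the times of $S$, each $F_v$ is increasing in the remaining times and in the indicators of wrong signals. The inequalities of Harris and Jensen give
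$$Q(F)\ge\exp\Big(-\sum_{v\in S}\mathbb E_QZ_v\Big).\tag{2}$$

**Bounding one node.** Work under $Q$ and condition on $t_v=t$. Then $I_v$ and $O_v$ are independent binomials with success probabilities $x=1-e^{-t-H(t)}$ and $y=1-e^{-t}$. The first has at least $g$ more trials than the second.

Let $\lambda=e^{H(t)}x/y$. Since $H(t)\le8t$, concavity gives $1\le\lambda\le9e^{H(t)}$. Also $1-x+x/\lambda=e^{-H(t)}$ and $1-y+y\lambda=e^{H(t)}$. Hence
$$\mathbb E[1-e^{-Z_v}]\le Q(I_v-O_v\le1)\le\lambda\,\mathbb E\lambda^{O_v-I_v}\le9e^{-(g-1)H(t)}.\tag{3}$$

Let $\Phi$ be the distribution function of $O_v$. Then $Z_v\le\ln(1/\alpha)-\ln\Phi(I_v)$. Because $I_v$ stochastically dominates $O_v$, we have $Q(\Phi(I_v)\le s)\le s$ for all $s\in[0,1]$. So $-\ln\Phi(I_v)$ is stochastically dominated by an $\mathrm{Exp}(1)$ variable, and
$$\|1+Z_v\|_2\le1+\sqrt2+\ln(1/\alpha)\le5\ln(1/\alpha).\tag{4}$$

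For $g\ge2$, the right side of (3) is at most $9(1+gt)^{-4}$. The inequality $z\le(1-e^{-z})(1+z)$ and Cauchy–Schwarz then give
$$\mathbb E_Q[Z_v\mid t_v=t]\le15\ln(1/\alpha)(1+gt)^{-2}.$$
The density of $t_v$ is at most $9$, so $\mathbb E_QZ_v\le135\ln(1/\alpha)/g$. For $g=1$ this follows directly from (4).

Now (1) and (2) yield $\Pr[F]\ge\alpha^{270|S|/g}e^{-64|S|/g}\ge\alpha^{400|S|/g}$. ∎

## 6 An Optimal Topology

In this section we prove the upper bound of Theorem 1.1.

**Theorem 6.1.** *Fix $p\in(1/2,1)$. For all large $n$ and all $1/n\le q\le1/2$, some $n$-node graph of density in $[q,2q]$ has $\mathcal E_G=O(1/q+\log n+ne^{-c/q^2})$, where $c=c(p)>0$.*

Lemma 5.3 tells us to avoid sets of large margin. We therefore arrange the nodes in a chain of blocks, each tied equally strongly to its left and to its right. Only the two end blocks have internal edges. They are large and sparse, so they rarely go wrong.

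A wrong stretch of the chain is eventually corrected, but a long stretch is corrected slowly. To make long stretches rare, we insert reliable *walls* at every scale.

### 6.1 The construction

We use the constants
$$\beta=\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt p}\in\Big(\alpha,\frac12\Big),\quad\varepsilon=\frac{\beta-\alpha}6,\quad\gamma=\frac{(1-2\beta)^2}4,\quad\Lambda=\frac3\varepsilon,\quad\delta=\frac\varepsilon{2\Lambda}.$$
Let $k_0$ be a sufficiently large integer depending on $p$. In this section and the appendix, $o(\cdot)$ refers to $k_0\to\infty$, uniformly in all other parameters. The construction has two parameters, an integer $K>k_0$ and a real $\sigma\ge1$.

**Definition 6.2 (walls and cells).** Each block $i$ has a *rate* $r_i$.

- A *wall* of level $k$, for $k_0\le k<K$, is a row of $2k^3$ blocks of rate $2^{3k/4}$. A wall of level $K$ is a row of two blocks of rate $2^K$. A block has the level of its wall.
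- A *cell* of level $k_0$ consists of two walls of level $k_0$. A cell of level $k>k_0$ consists, from left to right, of a wall of level $k$, two *child* cells of level $k-1$, and another wall of level $k$.
- The two middle blocks of a wall of level $k<K$ are its *posts*. The one nearer the center of the cell is the *inner post*. In a wall of level $K$, the outermost block is the only post. It counts as an inner post and is called a *core*.
- The *interior* of a cell consists of the blocks strictly between its two inner posts.

The chain is a single cell of level $K$, the *top cell*. A cell of level $k$ has at most $2^k\sum_{j\ge k_0}4j^32^{-j}\le2^k$ blocks, and at least $2^{k-k_0}$. Summing over levels also gives
$$R:=\sum_ir_i=\Theta(2^K),\qquad\sum_ir_i^2=O(4^K).\tag{5}$$

Put $f_k=2^{-k^2}$. We join blocks by three kinds of weighted links.

1. Each cell of level $k$ has a *side link* of weight $f_k$ from each interior block to each of its two inner posts.
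2. Consecutive blocks are joined by a *path link*. Its weight is chosen so that all links crossing the gap between the two blocks have total weight $1$.
3. Each core has a *loop* of weight $\Lambda$.

The side links crossing a gap weigh at most $\sum_{k\ge k_0}2^kf_k=o(1)$ in total, so path links have weight $1-o(1)$. Comparing the two gaps next to a block gives the key property.

> **Balance.** At every block other than a core, the links to the left and the links to the right have the same total weight, which is at most $1$.

Let $a_{ij}$ be the total weight of the links between $i$ and $j$. To generate a graph, put each of the $n$ nodes independently into block $i$ with probability $r_i/R$. Then join nodes in blocks $i$ and $j$ independently with probability $a_{ij}/(\sigma r_ir_j)$. All these probabilities are at most $\varepsilon/2$.

### 6.2 Bounding the failure probabilities

We run the cascade in continuous time and forever. Nodes of block $i$ arrive as a Poisson process of rate $\sigma r_i$. On arrival, a node draws its edges to earlier nodes and decides. By exchangeability, the first $n$ arrivals have the law of the cascade on our random graph in a uniformly random order.

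Let $\sigma r_ix_i(t)$ count the arrivals in block $i$ before time $t$, and let $\sigma r_iw_i(t)$ count the wrong ones. Consider a node arriving in block $i$ at time $t$, and condition on the past. Let $\pi_i(t)$ be its failure probability. Let $\mu^+$ and $\mu^-$ be its expected numbers of correct and wrong neighbors, and let $\mu=\mu^++\mu^-$. Then
$$r_i\mu=\sum_ja_{ij}x_j(t),\qquad r_i\mu^-=\sum_ja_{ij}w_j(t).\tag{6}$$
The *load* of a set of links at $i$ is their contribution to the first sum. The four lemmas of this subsection are proved in Appendix A.

**Lemma 6.3.** *The failure probability satisfies:*

*(a) $\pi_i(t)\le\alpha+\mu$;*

*(b) $\pi_i(t)\le2\exp\big(-(\mu^+-\mu^-)^2/(4\mu)\big)$ if $\mu^+>\mu^-$;*

*(c) $\pi_i(t)\le\alpha+\varepsilon$ if $\mu^-\le\beta\mu$.*

Call block $i$ *$(\eta,z)$-regular* if, for all $t\ge0$,
$$|x_i(t)-t|\le\eta t+\frac z{r_i}\qquad\text{and}\qquad w_i(t)\le(1+\eta)\int_0^t\pi_i+\frac z{r_i}.$$

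**Lemma 6.4.** *For $0<\eta\le1$ and $z>0$, a block fails to be $(\eta,z)$-regular with probability at most $3e^{-\sigma\eta z}$.*

Put $z_k=2^{4k/3}$. For a cell $B$ of level $k$, let $\mathcal R(B)$ be the event that all its blocks are both $(\varepsilon,z_k)$-regular and $(f_k^2,f_k^{-3})$-regular. Let $\mathcal A$ be the event that all blocks of the chain are both $(\varepsilon,\varepsilon\delta4^K)$-regular and $(f_K^2,f_K^{-3})$-regular. With $c_1=\varepsilon^2\delta/2$, union bounds give
$$\Pr[\neg\mathcal R(B)]\le e^{-\varepsilon z_k/2},\qquad\Pr[\neg\mathcal A]\le e^{-c_1\sigma4^K}.\tag{7}$$

The *ancestors* of a cell are the cells that strictly contain it. A cell is *sound* if $\mathcal R$ holds for it and for all its ancestors. If any cell is sound, then so is the top cell, and $\mathcal A$ holds.

Suppose that $\mathcal R$ holds for all ancestors of a cell $B$ of level $k$. At a block of $B$, the side links of these ancestors have load at most
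$$\sum_{h>k}2f_h(2t+z_h)=o(f_k)\,t\qquad\text{for }t\ge1.\tag{8}$$

The *main links* of a block are its two path links or, for a core, its loop. Their total weight $a$ lies in $[3/2,\Lambda]$. Their other ends are the block's *main neighbors*, so a core is its own main neighbor. Call block $i$ *steady* if:

- **(S1)** each main neighbor $j$ is $(\varepsilon,\varepsilon\delta r_ir_j)$-regular;
- **(S2)** the other links at $i$ have load at most $\varepsilon at$ for all $t\ge\delta r_i$.

Call block $i$ *calm until $T$* if $\pi_i\le\alpha+\varepsilon$ on $[0,T]$.

**Lemma 6.5.** *A steady block $i$ is calm until $\delta r_i\ge1$. If its main neighbors are calm until $T$, then $i$ is calm until $(1+\varepsilon)T$, and $\pi_i(t)\le2e^{-\gamma t/r_i}$ for $t\le(1+\varepsilon)T$.*

**Lemma 6.6.** *On $\mathcal A$, both cores are steady. If $B$ is a sound cell of level $k$, and a block and its two adjacent blocks all lie in $B$ and have level at least $k-2$, then that block is steady.*

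### 6.3 Correcting wrong cascades

Call a cell $B$ of level $k$ *ready* if:

- $\mathcal R$ holds for all its ancestors;
- all its blocks are $(f_k^2,f_k^{-3})$-regular;
- both its inner posts have $w(\infty)\le f_k^{-5}$.

A link at an interior block of $B$ is *local* unless it is a side link of $B$ or of an ancestor of $B$. Local links end in $B$.

The next lemma shows that a block is corrected as soon as its local neighbors on *one* side are correct.

**Lemma 6.7.** *Let $B$ be a ready cell of level $k$, let $f=f_k$, and let $t\ge f^{-7}$. Let $i$ be an interior block. Suppose that, on one side of $i$, all local links end in blocks $j$ with $w_j(t)\le f^2t$. Then $\pi_i(t)\le2e^{-f^3t}$.*

*Proof.* The cell $B$ and each of its ancestors give $i$ one side link to the left and an equal one to the right. By Balance, the local links have the same total weight $\ell\le1$ on both sides.

Every block $j$ of $B$ has $|x_j(t)-t|\le2f^2t$. Hence $x_j-2w_j\ge(1-4f^2)t$ at the ends of the local links on the given side, and also at both inner posts. On the other side, $x_j-2w_j\ge-(1+2f^2)t$. By (6) and (8),
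$$r_i(\mu^+-\mu^-)\ge\big[-6\ell f^2+2f(1-4f^2)-o(f)\big]t\ge ft,\qquad r_i\mu\le3t.$$
Lemma 6.3(b) gives $\pi_i(t)\le2e^{-f^2t/(12r_i)}$. This suffices because $r_i\le2^k$. ∎

Sweeping across a cell now gives a crude bound that depends only on its level.

**Lemma 6.8.** *In a ready cell of level $k$, every interior block and both inner posts satisfy $r_iw_i(\infty)\le Y_k:=\exp(3k^22^k)$.*

*Proof.* Let $f=f_k$ and let $i$ be interior. Suppose that all blocks from the left inner post to block $i-1$ have $w(\infty)\le D$, where $D\ge f^{-5}$. All local links going left from $i$ end in these blocks, so Lemma 6.7 applies for $t\ge Df^{-2}$. By regularity,
$$w_i(\infty)\le2(Df^{-2}+2f^{-3})+f^{-3}\le Df^{-3}.$$
Start with $D=f^{-5}$. There are at most $2^k$ steps, so $r_iw_i(\infty)\le2^kf^{-5-3\cdot2^k}\le Y_k$. ∎

Next we show that the middle of a wall stays correct even if everything next to the wall is wrong.

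**Lemma 6.9.** *On $\mathcal A$, the top cell is ready, and each core $i$ is calm forever and has $w_i(\infty)=O(r_i)$. Moreover, every sound cell is ready, and the posts of its children's walls are calm forever.*

*Proof.* On $\mathcal A$ a core is steady, and it is its own main neighbor. Iterating Lemma 6.5 shows that it is calm forever, with $\pi_i(t)\le2e^{-\gamma t/r_i}$ for all $t$. Thus $w_i(\infty)\le(4/\gamma+1)2^K\le f_K^{-5}$. This proves the first statement.

Now let $B$ be sound and ready, of level $k>k_0$, and let $f=f_k$. Let $W$ be a wall of a child of $B$. We show that both posts of $W$ are calm forever and have $w(\infty)\le f^{-4}$. Since $f_k^{-4}\le f_{k-1}^{-5}$, the lemma then follows by induction from the top cell down.

*Early times.* Give the two end blocks of $W$ depth $1$, the next two depth $2$, and so on. By Lemma 6.6, all blocks of depth at least $2$ are steady. By Lemma 6.5 and induction on $d\ge2$, all blocks of depth at least $d$ are calm until $(1+\varepsilon)^{d-2}$.

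The posts have depth $(k-1)^3$, and $(1+\varepsilon)^{(k-1)^3-3}\ge f^{-7}$. So on $[0,f^{-7}]$ both posts are calm and satisfy
$$\pi_i(t)\le2e^{-f^3t},\tag{9}$$
where we used $\gamma/r_i\ge f^3$.

*Late times.* Suppose that (9) holds for both posts on $[0,T]$, with $T\ge f^{-7}$. For $t\in[T,T+1]$, both posts have
$$w_i(t)\le2(2f^{-3}+1)+f^{-3}\le f^{-4}\le f^2t.$$
The child's side links do not touch the outer post, and they leave the inner post in the direction away from the outer post. So each post has just one local link on the side facing the other, namely the path link between them. Lemma 6.7 therefore extends (9) to $[0,T+1]$.

Hence (9) and the bound $w_i\le f^{-4}$ hold forever. The right side of (9) is below $\alpha$ for $t\ge f^{-7}$, so the posts remain calm. ∎

For the walls of a sound cell we can do much better than Lemma 6.8.

**Lemma 6.10.** *If $B$ is a sound cell of level $k>k_0$, then every block $i$ in its two walls has $w_i(\infty)=O(r_i)$.*

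*Proof.* Let $W$ be a wall of $B$. On its inner side, $W$ is adjacent to a wall of a child of $B$. Let $P$ be the nearest post of that wall.

If $k<K$, let $B'$ be the parent of $B$. On its outer side, $W$ is adjacent to a wall of $B'$ or of the sibling of $B$. Let $P'$ be the nearest post of that wall. If $k=K$, let $B'=B$ and let $P'$ be the core in $W$, for which Lemma 6.9 already gives the claim.

By Lemma 6.9, $P$ and $P'$ are calm forever. All blocks from $P$ to $P'$ lie in the sound cell $B'$ and have level at least $k-1$. By Lemma 6.6, those strictly between $P$ and $P'$ are steady.

By Lemma 6.5 these blocks are calm until time $1$, and if all of them are calm until $T$, then all of them are calm until $(1+\varepsilon)T$. So they are calm forever, and $\pi_i(t)\le2e^{-\gamma t/r_i}$ for all $t$. For such a block in $W$ we get $w_i(\infty)\le4r_i/\gamma+z_k/r_i=O(r_i)$. ∎

### 6.4 Proof of Theorem 6.1

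**The loss.** Assume $\mathcal A$, and let block $i$ lie in one of the two walls of a cell $B$.

If $B$ is sound and has level above $k_0$, then $r_iw_i(\infty)=O(r_i^2)$ by Lemma 6.10. If $B$ is sound and has level $k_0$, then $r_iw_i(\infty)\le Y_{k_0+1}$ by Lemma 6.8 applied to its parent.

If $B$ is not sound, let $h$ be the highest level of a cell that contains $i$ and violates $\mathcal R$. By Lemma 6.9, the cell of level $\min\{h+1,K\}$ containing $i$ is ready. Hence $r_iw_i(\infty)\le Y_{h+1}$. With (7), we obtain
$$\mathbb E[r_iw_i(\infty)\mathbf 1_{\mathcal A}]\le O(r_i^2)+Y_{k_0+1}+\sum_{h\ge k_0}e^{-\varepsilon z_h/2}Y_{h+1}=O(r_i^2).$$
The series converges because $z_h=2^{4h/3}$, while $\ln Y_{h+1}=O(h^22^h)$.

Block $i$ contains $\sigma r_iw_i(\infty)$ wrong nodes in total. By (5) and (7), our random $n$-node graph satisfies
$$\mathbb E\,\mathcal E_G\le O(\sigma4^K)+ne^{-c_1\sigma4^K}.\tag{10}$$

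**The density.** There are $\Theta(2^K)$ blocks, each with total link weight $\Theta(1)$. So two nodes are adjacent with probability
$$\bar q=\frac1{\sigma R^2}\sum_{i,j}a_{ij}=\Theta\Big(\frac1{\sigma2^K}\Big).$$
Given that one of them lies in block $i$, this probability is $\sum_ja_{ij}/(\sigma r_iR)=O(\bar q)$. Disjoint pairs of nodes are independent, so the number of edges has variance $O(n^2\bar q+n^3\bar q^2)$.

If $\bar q=3q/2$ and $q\ge1/n$, then by Chebyshev's inequality the density lies in $[q,2q]$ with probability $1-O(1/n)\ge1/2$. Some graph in this range therefore has loss at most twice the bound (10).

**The parameters.** For each $K>k_0$, define $\sigma_K$ by the equation $\bar q=3q/2$. Put $M_K=\sigma_K4^K=\Theta(2^K/q)$. There is a constant $c_2>0$ such that $\sigma_K\ge1$ whenever $2^K\le c_2/q$. Let $K^*$ be the largest integer with $2^{K^*}\le c_2/q$.

- If $K^*\le k_0$, then $q=\Omega(1)$, and the trivial bound $\mathcal E_G\le n$ suffices.
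- If some $K\in(k_0,K^*]$ has $c_1M_K\ge\ln n$, take the least one. Then $M_K=O(1/q+\log n)$, and the last term of (10) is at most $1$.
- Otherwise take $K=K^*$. Then $M_K=O(\log n)$ and $M_K=\Theta(1/q^2)$, so (10) is $O(\log n)+ne^{-\Omega(1/q^2)}$.

This proves Theorem 6.1 and completes the proof of Theorem 1.1. ∎

## 7 Conclusion

For the Majority Algorithm in random order, too much information sharing causes wrong cascades on every topology. Random graphs reach their limit at density of order $1/\log n$, while the best topologies keep a logarithmic loss up to order $1/\sqrt{\log n}$. Several questions remain open.

- Our constants in the exponent $\Theta(1/q^2)$ do not match. What is the right one?
- Our topology depends on $p$. What is achievable when $p$ is unknown?
- Does the same exponent govern wrong cascades when nodes may revise their decisions, as in [7, 14]?

## Appendix A: Proofs for Section 6.2

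### A.1 Proof of Lemma 6.3

Let $U$ and $V$ count the node's correct and wrong neighbors. They are independent, and each is a sum of independent Bernoulli variables with parameters at most $\varepsilon/2$.

(a) The node has a neighbor with probability at most $\mu$. Otherwise it outputs its signal.

(b) The node can fail only if $U-V\le1$. For $0\le\theta\le1$, Markov's inequality and $e^{\pm\theta}-1\le\pm\theta+\theta^2$ give
$$\Pr[U-V\le1]\le\exp\big(\theta-\theta(\mu^+-\mu^-)+\theta^2\mu\big).$$
Take $\theta=(\mu^+-\mu^-)/(2\mu)\le1/2$.

(c) We may assume $\mu>0$. By the Barbour–Hall bound, replacing $U$ and $V$ by independent Poisson variables with the same means changes the failure probability by at most $\varepsilon$. For Poisson variables and $j\ge2$,
$$\Pr[U-V=-j]=(\mu^-/\mu^+)^j\Pr[U-V=j]\le\frac\alpha p\Pr[U-V=j],$$
since $\mu^-/\mu^+\le\sqrt{\alpha/p}$. The failure probability is then
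$$\alpha+p\Pr[U-V\le-2]-\alpha\Pr[U-V\ge2]\le\alpha.\qquad∎$$

### A.2 Proof of Lemma 6.4

For a counting process $X$ with continuous compensator $A$, the process $\exp(\theta X-(e^\theta-1)A)$ is a nonnegative supermartingale. Take $\theta=\pm\eta$ and use the maximal inequality. For each sign,
$$\Pr\big[\exists t:\ \pm(X_t-A_t)>\eta A_t+\sigma z\big]\le e^{-\sigma\eta z}.$$
Apply this with both signs to the arrivals in block $i$, where $A_t=\sigma r_it$. Apply it with the plus sign to the wrong arrivals, where $A_t=\sigma r_i\int_0^t\pi_i$. Dividing by $\sigma r_i$ proves the lemma. ∎

### A.3 Proof of Lemma 6.5

For $t\ge\delta r_i$, (S1) gives $|x_j(t)-t|\le2\varepsilon t$ for each main neighbor $j$. With (S2) and (6),
$$(1-2\varepsilon)at\le r_i\mu\le(1+3\varepsilon)at.$$
At $t=\delta r_i$ this gives $\mu\le2\Lambda\delta=\varepsilon$. As $\mu$ is nondecreasing in $t$, Lemma 6.3(a) shows that $i$ is calm until $\delta r_i$. On this interval $2e^{-\gamma t/r_i}\ge1$, so the exponential bound is trivial.

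Now let $\delta r_i\le t\le(1+\varepsilon)T$. A main neighbor $j$ is calm until $T$, so
$$\int_0^t\pi_j\le(\alpha+\varepsilon)t+\max\{t-T,0\}\le(\alpha+2\varepsilon)t.$$
By (S1), $w_j(t)\le(\alpha+4\varepsilon)t$. Counting the whole load of the other links as wrong gives
$$r_i\mu^-\le(\alpha+5\varepsilon)at\le\beta(1-2\varepsilon)at\le\beta r_i\mu.$$
By Lemma 6.3(c), $\pi_i(t)\le\alpha+\varepsilon$. By Lemma 6.3(b), $\pi_i(t)\le2e^{-\gamma\mu}$. Finally, $\mu\ge t/r_i$, because $a\ge3/2$ and $\varepsilon<1/12$. ∎

### A.4 Proof of Lemma 6.6

For a core, (S1) is part of $\mathcal A$. Let $t\ge\delta2^K$. The core's path link ends in a block of rate $2^K$ and so has load at most $2t$. Its side links have load at most $2^Kf_K(2t+4^K)\le t$. The total is at most $3t=\varepsilon\Lambda t$, which is (S2).

Now let $i$ be a block as in the second statement. For a main neighbor $j$,
$$\varepsilon\delta r_ir_j\ge\varepsilon\delta2^{3(k-2)/2}\ge z_k,$$
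which gives (S1).

Each side link at $i$ belongs to a cell containing $i$. Apart from the ancestors of $B$, there are at most three such cells, all of level at least $k-2$. For $t\ge1$, their side links at $i$ have load at most $3\cdot2^kf_{k-2}(2t+z_k)=o(1)\,t$. The side links of the ancestors are bounded by (8). This gives (S2). ∎
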